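\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\rin}{r^{\mathrm{in}}}
\newcommand{\rout}{r^{\mathrm{out}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\exc}{exc}

\title{Global stability and the exponential turnpike property for gas networks with power-controlled compressors and Riemann-invariant coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the nodal control of isothermal gas flow with friction on finite networks, possibly with cycles. Compressors are controlled through their positive power, and boundary nodes through the incoming Riemann invariant. At junctions, mass is balanced and the incoming Riemann invariants agree. The pipes have equal cross sections, and gas can reach a boundary node from every node.

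We work with bounded entropy solutions and a weak form of the node conditions. We prove that every subsonic steady state is exponentially input-to-state stable for initial data of any size, with constants that depend on this size. Shocks, vacuum, reverse flow and supersonic flow are allowed, and the pipes need not be short. For the problem of tracking the steady state in $L^1$ with an $H^1$ control cost, we prove that optimal solutions exist and that all of them have the exponential turnpike property. The proofs rest on a one-sided comparison principle that survives shocks, friction and compressors.
\end{abstract}

\section{Introduction}

An optimal control problem has the exponential turnpike property if its solutions approach an optimal steady state at an exponential rate that does not depend on the time horizon \cite{PZ,TZ}. For nonlinear partial differential equations most results are local. Results for arbitrary initial data are known for some parabolic equations, such as semilinear heat equations \cite{Pighin} and the viscous Burgers equation \cite{TZZ}, where diffusion brings large states into the local regime.

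For quasilinear hyperbolic systems, large data produce shocks. Gugat, Herty, Schuster and Zhou \cite{GHSZ} recently proved an exponential turnpike theorem for the isothermal Euler equations in two pipes joined by a compressor, a model that goes back to \cite{GH}. They use $H^2$-solutions. Their pipes must be sufficiently short, and the initial deviation must lie below a threshold that depends on the horizon. This leaves open what an optimally operated network does after a large disturbance, such as a sudden valve closure or the start-up of an empty line.

In this paper we answer this question. We keep the equations, the compressor law and the boundary conditions of \cite{GHSZ}, and we add junctions. The network may be any finite graph in which gas can reach a boundary node from every node.

Our main contribution is Theorem \ref{thm:iss}: every subsonic steady state attracts all bounded entropy solutions exponentially, with a linear gain with respect to the controls. From it we derive the exponential turnpike property for initial data of any size (Theorem \ref{thm:turnpike}). We also prove that solutions and optimal solutions exist (Theorem \ref{thm:ex}). The constants depend on the size of the data, but not on the horizon.

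Three observations make this possible. First, steady flows are upper barriers for the Riemann invariants of all entropy solutions. This is a global version of the positivity of the coupling coefficients noted in \cite[Section 2.4]{GHSZ}. Second, a compressor with prescribed power transmits such upper bounds monotonically, and the mass balance of the network then forces them to decay. Third, no lower barrier is needed, because below the steady state the deficit of momentum flux controls the $L^1$-distance.

The results have the following restrictions. The pipes have equal cross sections, and the compressor powers stay positive. At junctions we use a Riemann-invariant form of the dissipative coupling of Holle, Herty and Westdickenberg \cite{HHW}; the equal-pressure coupling is not covered. The node conditions hold in a weak sense, which reduces to the classical one for subsonic strong traces (Proposition \ref{prop:cons}). We do not prove uniqueness, so we estimate every solution and optimize over control--state pairs. Since states may be discontinuous, the cost uses the $L^1$-norm for the state and the $H^1$-norm for the control.

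Length restrictions for local stabilization in $H^2$ were removed for a single pipe or channel in \cite{HS}. For entropy solutions of small total variation, optimal compressor controls were constructed in \cite{CGHS}, and boundary stabilization was proved in \cite{CEGGP}. Global stabilization is known for scalar laws coupled through the boundary \cite{BCH}. For large gas flows, there are existence results on networks without compressors \cite{Holle}, and results on decay to rest \cite{PanZhao} and on attractors \cite{LST} in closed tubes. We know of no earlier large-data stability or turnpike theorem for compressor-driven flow. Our tools include invariant regions \cite{CCS,Hoff}, their space-dependent versions \cite{Tsuge,CHY}, Lax's use of exponential entropies \cite{Lax}, and the compactness theorem of Huang and Wang \cite{HW}. The passage from a cheap control inequality to the turnpike estimate adapts \cite{GHSZ,EGPZ}.

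Section \ref{sec:2} formulates the problem. Section \ref{sec:3} contains the comparison principles and the existence proof. In Section \ref{sec:4} we prove stability and the cheap control property, and in Section \ref{sec:5} the turnpike theorem. Section \ref{sec:6} concludes.

\section{The optimal control problem for large gas flows}\label{sec:2}

We describe the pipes and the nodes, then the steady states and the notion of solution, and finally the control problem.

\subsection{The model in a pipe}

We scale time so that the sound speed is one. In a pipe $(0,L)$ with friction coefficient $\theta>0$, the density and mass flux $U=(\rho,q)$ satisfy
\begin{equation}\label{euler}
\rho_t+q_x=0,\qquad q_t+P_x=S,\qquad P=\frac{q^2}{\rho}+\rho,\qquad S=-\theta\frac{q|q|}{\rho}.
\end{equation}
Both $L$ and $\theta$ may depend on the pipe. We write $F=(q,P)$ and
\[
v=q/\rho,\qquad \sigma=\ln\rho,\qquad w=\sigma+v,\qquad z=\sigma-v.
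\]
The Riemann invariants $w,z$ are $-R_+,R_-$ in \cite{GHSZ}. A state is \emph{subsonic} if $\rho>0$ and $|v|<1$. At the vacuum $U=0$ we set $v=P=S=0$ and $w=z=-\infty$. The reflection $(x,v)\mapsto(L-x,-v)$ exchanges $w$ and $z$. Multiplication of $U$ by $e^\lambda$ adds $\lambda$ to both. These two maps preserve \eqref{euler}.

The sets $\{w\le W,\ z\le Z\}$ are compact and convex in the $(\rho,q)$-plane, and they are invariant for Riemann problems \cite{Hoff}. Put
\[
K_M=\{w\le M,\ z\le M\}.
\]
Any state with bounded density and velocity takes values in some $K_M$.

For $|\xi|<1$ we use the entropy pairs
\[
\eta_\xi=e^{kw+lz},\qquad Q_\xi=(v+\xi)\eta_\xi,\qquad k=\frac1{2(1-\xi)},\quad l=\frac1{2(1+\xi)}.
\]
The Hessian of $\eta_\xi$ with respect to $U$ is the form $(k-l)^2\eta_\xi\,(d\sigma^2+2\xi\,d\sigma\,dv+dv^2)$. Thus $\eta_\xi$ is convex, and strictly so for $\xi\ne0$. Also $S\,\partial_q\eta_\xi=-\theta(k-l)v|v|\eta_\xi$. Let $\mathcal E$ consist of these pairs, the pairs $\pm(\rho,q)$ and $\pm(q,P)$, and the energy $q^2/(2\rho)+\rho\ln\rho$ with its flux. For $(\eta,Q)\in\mathcal E$, the functions $\eta$, $Q$ and $\eta_qS$ are continuous on $K_M$.

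\subsection{Conditions at the nodes}

The network is a finite directed graph. We call the ends of the pipes \emph{ports}. There are $N$ ports, and $p'$ denotes the other end of the pipe of $p$. At a port, the outward velocity is $n=v$ if $x=L$ and $n=-v$ if $x=0$. The outflow and the invariants that leave and enter the pipe are
\[
f=\rho n,\qquad \rout=\sigma+n,\qquad \rin=\sigma-n.
\]
Each node $i$ has a control $u_i$ and is of one of three types. For subsonic states the conditions are as follows.
\begin{itemize}
\item A \emph{boundary node} has one port, and
\begin{equation}\label{bc}
\rin=u_i.
\end{equation}
\item A \emph{compressor} joins the end of a pipe (the suction port, with state $U^-$) to the start of a pipe (the discharge port, with state $U^+$). With $0<\kappa\le1$ and the power $u_i>0$,
\begin{equation}\label{comp}
q^-=q^+=q>0,\qquad q\big[(\rho^+/\rho^-)^\kappa-1\big]=u_i.
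\end{equation}
Equivalently, $\sigma^+-\sigma^-=h_{u_i}(q)$, where $h_u(q)=\kappa^{-1}\ln(1+u/q)$.
\item At a \emph{junction} with withdrawal $u_i\in\R$ there is a level $b$ such that
\begin{equation}\label{junc}
\rin_p=b\quad\text{for all ports $p$ at $i$},\qquad \sum_{p\text{ at }i}f_p=u_i.
\end{equation}
A junction with one port prescribes the flux.
\end{itemize}
Conditions \eqref{bc} and \eqref{comp} are those of \cite{GHSZ}. Condition \eqref{junc} links every port to a common state at rest, as in \cite{HHW}. There a shock curve is used for gas entering the junction, whereas we use the Riemann invariant in both directions. Throughout the paper we assume:
\begin{itemize}
\item[(A)] From every node there is a path to a boundary node. It may run along pipes in either direction, but it leaves each compressor through the discharge port.
\end{itemize}

Large flows can choke, so we must extend the conditions. For a state with $n\ge1$ let $\hat U=(\rho n^2,q)$ be the state behind a standing shock. It has the same flux $F$ and the outward velocity $1/n$, and
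\begin{equation}\label{conj}
\rout(U)-\rout(\hat U)=n-1/n-2\ln n\ge0.
\end{equation}
The right-hand side is strictly increasing in $n$. For $b\in\R$ define
\[
B(b)=\{-1\le n<1,\ \rin=b\}\cup\{n\ge1,\ \rin(\hat U)\ge b\},
\]
and let $B(-\infty)=\{n\ge1\}\cup\{0\}$. So gas enters a pipe at most at sonic speed, and an outflow is choked only if the level is too low to push a wave into the pipe. The set $G_i(u_i)$ of admissible states at node $i$ consists of:
\begin{itemize}
\item at a boundary node, the states in $B(u_i)$;
\item at a compressor, the pairs with $q^-=q^+=q>0$ and $v^+\le1$ such that either $v^-<1$ and $\sigma^+=\sigma^-+h_{u_i}(q)$, or $v^-\ge1$ and $\sigma^+\le\sigma(\hat U^-)+h_{u_i}(q)$; in addition, the degenerate pairs with $U^-=0$ and $q^+=0$;
\item at a junction, the tuples that lie in a common $B(b)$ with $b\in[-\infty,\infty)$ and satisfy $\sum f_p\le u_i$, with equality if $b>-\infty$.
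\end{itemize}
For subsonic states these are exactly \eqref{bc}--\eqref{junc}.

Within $K_M$ the graph of $G_i$ is closed. Indeed, $b\le M$. If $b$, or $q$ at a compressor, stays away from $-\infty$, respectively $0$, then the states stay away from the vacuum and the conditions pass to the limit. The limits $b\to-\infty$ and $q\to0$ give $B(-\infty)$ and the degenerate pairs.

We shall express outflows through the $C^1$-function
\[
\varphi(\omega,y)=\begin{cases}
e^{\omega-1},&\omega\ge y+2,\\
\frac12(\omega-y)e^{(\omega+y)/2},&|\omega-y|\le2,\\
-e^{y-1},&\omega\le y-2.
\end{cases}
\]
It is antisymmetric, nondecreasing in $\omega$ and nonincreasing in $y$. Both partial derivatives are nonzero if $|\omega-y|<2$. If $\rho>0$ and $|n|\le1$, then $f=\varphi(\rout,\rin)$.

\subsection{Steady states}

A steady flow with invariants $W,Z$ and velocity $V=(W-Z)/2$ solves
\begin{equation}\label{steady}
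(V+1)W_x=-\theta V|V|,\qquad (V-1)Z_x=\theta V|V|.
\end{equation}

\begin{lemma}\label{lem:profile}
To numbers $y_0,y_L$ at the ports of a pipe one can assign a steady flow $(W,Z)$, called the \emph{profile} of $y$. It is continuous on $[0,L]$ and subsonic in $(0,L)$. At each port, either $|n|<1$ and $\rin=y_p$, or $n=1$ and $\rin\ge y_p$. In particular, $f=\varphi(\rout,y_p)$. The profile depends continuously on $y$ in the maximum norm, and $|V|\le|y_0-y_L|/2$. Every steady flow that is subsonic on $[0,L]$ is the profile of its incoming invariants.
\end{lemma}

\begin{proof}
By reflection let $y_0\ge y_L$. For $V_L\in(0,1]$, the solution with $V(L)=V_L$ and $0<V\le1$ is given by
\[
\frac1{2V^2}+\ln V=\frac1{2V_L^2}+\ln V_L+\theta(L-x).
\]
For $V_L=0$ it is $V=0$. The velocity increases with $x$ and with $V_L$. Hence
\[
W(0)-Z(L)=2V_L+\int_0^L\frac{\theta V^2}{1+V}\,dx
\]
increases strictly and continuously from $0$ to some $c_*$ as $V_L$ runs through $[0,1]$. Choose $V_L$ so that this number is $\min\{y_0-y_L,c_*\}$, and set $W(0)=y_0$.
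\end{proof}

Controls take values in a compact box $\UU$ whose compressor components are positive. A side of the box may be a single point, which models a prescribed quantity. We fix $\bar u\in\UU$ and a \emph{subsonic steady state} $\bar U$, that is, a steady flow that is subsonic on all closed pipes and satisfies \eqref{bc}--\eqref{junc} with $u=\bar u$. Its flux in a pipe may have either sign or vanish. At a port we denote its invariants by $\bar\omega_p=\rout$ and $\bar y_p=\rin$, and its outflow by $\bar f_p$. For two pipes and one compressor, such states are constructed in \cite[Section 2.3]{GHSZ}.

\subsection{Entropy solutions}

We impose the node conditions through boundary entropy inequalities, in the spirit of \cite{DL}.

\begin{definition}\label{def:sol}
Let $u\in C([0,T];\UU)$. An \emph{entropy solution} with initial state $U_0$ consists, for some $M$, of
\begin{itemize}
\item a measurable function $U$ with values in $K_M$, weakly continuous in $t$, with $U(0)=U_0$;
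\item measurable families of probability measures $\nu_{i,t}$, carried for a.e.\ $t$ by the elements of $G_i(u_i(t))$ with components in $K_M$.
\end{itemize}
Write $\langle g\rangle_p=\int g(U_p)\,d\nu_{i,t}$. In each pipe we require
\begin{multline}\label{weak}
\int_0^T\!\!\int_0^L\big(\eta\phi_t+Q\phi_x+\eta_qS\phi\big)\,dx\,dt+\int_0^L\eta(U_0)\phi(x,0)\,dx\\
\ge\int_0^T\big(\langle Q\rangle_L\,\phi(L,t)-\langle Q\rangle_0\,\phi(0,t)\big)\,dt
\end{multline}
for all $(\eta,Q)\in\mathcal E$ and all $0\le\phi\in C^1([0,L]\times[0,T])$ with $\phi(\cdot,T)=0$.
\end{definition}

A statement about the \emph{node states} is meant to hold $\nu_{i,t}$-a.e.\ for a.e.\ $t$. A statement about \emph{all states} concerns the node states and the values $U(x,t)$ for a.e.\ $(x,t)$. We call $t=0$ and the Lebesgue points of $t\mapsto U(t)\in L^1$ \emph{regular times}. Cutting off $\phi$ shows that solutions can be restarted and concatenated at regular times.

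A function that satisfies the entropy inequalities in the pipes, attains $U_0$ strongly and has strong traces in $G_i$ is a solution, with Dirac measures $\nu_{i,t}$. The following converse is proved in Section \ref{sec:node}.

\begin{proposition}\label{prop:cons}
Suppose that an entropy solution has strong $L^1$-traces at the ports of a node. Then the traces satisfy \eqref{bc}, \eqref{comp} or \eqref{junc}, respectively, at almost every time at which they are all subsonic.
\end{proposition}

\subsection{The control problem}

Let $U_0$ take values in $K_M$ and let $u^0\in\UU$. A pair $(u,U)$ is \emph{feasible} if $u\in H^1(0,T;\UU)$, $u(0)=u^0$, and $U$ is an entropy solution for $u$ and $U_0$. The problem $\mathcal P(T)$ is to minimize
\[
J_{[0,T]}(u,U)=\int_0^T\|U(t)-\bar U\|_{L^1}^2\,dt+\|u-\bar u\|_{H^1(0,T)}^2
\]
over all feasible pairs. Norms in space are taken over the whole network.

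\begin{theorem}\label{thm:ex}
Assume {\rm(A)}. Let $M\in\R$ and $T>0$, and let $U_0$ be measurable with values in $K_M$.
\begin{itemize}
\item[(a)] There is $M'$, depending only on $M$, $\UU$ and the network, such that all states of every entropy solution lie in $K_{M'}$.
\item[(b)] For every $u\in C([0,T];\UU)$ there is an entropy solution.
\item[(c)] The problem $\mathcal P(T)$ has an optimal pair.
\end{itemize}
\end{theorem}

\section{Comparison principles and existence}\label{sec:3}

In this section we show how upper bounds for $w$ and $z$ pass through pipes and nodes. We then prove Theorem \ref{thm:ex}.

\subsection{Comparison in a pipe}

The two lemmas below use only \eqref{weak} in one pipe and the fact that all states lie in some $K_M$.

\begin{lemma}\label{lem:max}
Let $\Psi\in C^1([0,L]\times[0,T])$, $\delta>0$ and $w(U_0)\le\Psi(\cdot,0)$. Suppose that states with $w>\Psi$ do not occur at $x=0$, satisfy $v\ge-1+\delta$ at $x=L$, and satisfy
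\[
\Psi_t+(v+1)\Psi_x+\theta v|v|\ge\delta(1+v^2)
\]
in the interior. Then all states satisfy $w\le\Psi$.
\end{lemma}

\begin{proof}
For $0\le\xi<1$ put $\Phi=e^{k(w-\Psi)+lz}$. Inequality \eqref{weak} with $\eta_\xi$ and $\phi=(T-t)e^{-k\Psi}$ gives
\begin{multline*}
\iint\Phi+\int(T-t)\langle(v+\xi)\Phi\rangle_L\le T\int\Phi|_{t=0}+\int(T-t)\langle(v+\xi)\Phi\rangle_0\\
-k\iint(T-t)\,\Phi\,\big[\Psi_t+(v+\xi)\Psi_x+(1-l/k)\theta v|v|\big].
\end{multline*}
We have $k\ge\frac12$ and $\frac14\le l\le\frac12$. Where $w\le\Psi$, it follows that $\Phi\le C\sqrt\rho$. Since $|v|\le M-\ln\rho$, the product $(1+v^2)\Phi$ is bounded there uniformly in $\xi$. Where $w>\Psi$, the bracket is nonnegative once $\xi$ is close to $1$, and $v+\xi\ge\delta/2$ at $x=L$. Therefore
\[
\iint_{\{w>\Psi\}}\Phi+\frac\delta2\int(T-t)\langle\Phi\,\mathbf 1_{\{w>\Psi\}}\rangle_L\le Ck.
\]
If $w>\Psi$ on a set of positive measure, the left-hand side grows exponentially as $k\to\infty$. This is impossible.
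\end{proof}

\begin{lemma}\label{lem:pipe}
For $s_*>0$ there is $\gamma_0=\gamma_0(s_*,\theta,L)>0$ with the following property. Let $(W,Z)$ be the profile of $y$. Suppose that the node states at both ports satisfy $\rin\le y_p$ or $n\ge1$, and that $w(U_0)\le W+s_0$ and $z(U_0)\le Z+s_0$ with $0\le s_0\le s_*$. Then all states satisfy
\[
w\le W+3s_0e^{-\gamma_0t},\qquad z\le Z+3s_0e^{-\gamma_0t}.
\]
\end{lemma}

\begin{proof}
By reflection let $V\ge0$. If $V(L)=1$, replace $y_L$ by $y_0-c_*+\varepsilon$ and let $\varepsilon\downarrow0$ at the end. By Lemma \ref{lem:profile} it thus suffices to treat $V<1$ and $0<s_0\le s_*+1$. Put
\[
\alpha(x)=\frac{e^{-8\theta x}}{4(s_*+1)},\qquad \gamma_0=\frac{\theta\alpha(L)}4,\qquad s(t)=2s_0e^{-\gamma_0t},
\]
\[
\tilde W=W+s(1-\alpha),\qquad \tilde Z=Z+s(1+\alpha),\qquad \tilde V=V-s\alpha\in[-\tfrac12,1).
\]
The inequalities $w\le\tilde W$ and $z\le\tilde Z$ hold at $t=0$. We show that they hold for all states.

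Write $v|v|-V^2=(v-V)\mu$, where $\frac12(|v|+V)\le\mu\le|v|+V$. By \eqref{steady}, $-\theta V/2\le W_x\le0$ and $Z_x\le0$. Hence
\[
0\le W_x+\theta\mu\le\theta(|v|+V),\qquad \theta\mu-Z_x\ge\theta V/2.
\]
For $v\ge\tilde V$ we obtain, using \eqref{steady} again,
\begin{align*}
H_w&:=\tilde W_t+(v+1)\tilde W_x+\theta v|v|\\
&=-\gamma_0s(1-\alpha)+8\theta s\alpha(v+1)+(v-V)(W_x+\theta\mu)\ge s(-\gamma_0+4\theta\alpha-2\theta\alpha)>0.
\end{align*}
For $v\le\tilde V$ we obtain
\begin{align*}
H_z&:=\tilde Z_t+(v-1)\tilde Z_x-\theta v|v|\\
&=-\gamma_0s(1+\alpha)+8\theta s\alpha(1-v)+(V-v)(\theta\mu-Z_x)\\
&\ge s\big(-\tfrac32\gamma_0+\theta\alpha\,[8(1-V)+V/2]\big)>0.
\end{align*}
Both expressions grow like $\theta v^2$ in these ranges. By compactness there is $\delta>0$ such that $|\tilde V|\le1-2\delta$, $H_w\ge\delta(1+v^2)$ for $v\ge\tilde V-\delta$, and $H_z\ge\delta(1+v^2)$ for $v\le\tilde V+\delta$.

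Let $\lambda$ be the essential supremum of $\max\{w-\tilde W,z-\tilde Z\}$ over all states. Suppose that $\lambda>0$, and decrease $\delta$ so that $\delta<\lambda$. Put $\Psi=\tilde W+\lambda-\delta$. A state with $w>\Psi$ also has $z\le\tilde Z+\lambda$, so $v>\tilde V-\delta\ge-1+\delta$. At $x=0$ such a state would have $n<1$, hence $w\le y_0<\Psi$, so it does not occur. Lemma \ref{lem:max} gives $w\le\tilde W+\lambda-\delta$. Its reflected version gives $z\le\tilde Z+\lambda-\delta$ in the same way. This contradicts the definition of $\lambda$.
\end{proof}

A profile itself satisfies \eqref{weak} with Dirac measures. Applying Lemma \ref{lem:pipe} to it and letting $t\to\infty$, we see that \emph{$W$ and $Z$ are nondecreasing functions of $y$}. Adding $\lambda$ to $y_0$ and $y_L$ adds $\lambda$ to $W$ and $Z$.

\subsection{Comparison at a node}\label{sec:node}

For $0<q\le e^{W-1}$ let $\Sigma^-(q,W)\ge\ln q$ solve $\sigma+qe^{-\sigma}=W$. For $q>0$ let $\Sigma^+(q,Z)$ solve $\sigma-qe^{-\sigma}=Z$. With $v=qe^{-\Sigma^\pm}$,
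\begin{equation}\label{Sigma}
q\,\partial_q\Sigma^-=-\frac v{1-v},\quad \partial_W\Sigma^-=\frac1{1-v},\quad q\,\partial_q\Sigma^+=\frac v{1+v},\quad \partial_Z\Sigma^+=\frac1{1+v}.
\end{equation}
The flux of a compressor that receives the invariants $W$ and $Z$ is
\begin{equation}\label{qstar}
q^*(W,Z,u)=\max\big\{q\in(0,e^{W-1}]:\ \Sigma^+(q,Z)-\Sigma^-(q,W)\le h_u(q)\big\}.
\end{equation}
The left-hand side of the constraint increases with $q$, and the right-hand side decreases from $+\infty$. So the constraint is an equality at $q^*$ if $q^*<e^{W-1}$. Since $h_u(q)$ depends only on $u/q$,
\begin{equation}\label{qlip}
q^*(W,Z,u)\le q^*(W,Z,\tilde u)\le(\tilde u/u)\,q^*(W,Z,u)\qquad(u\le\tilde u).
\end{equation}
If $|W-Z|<2$, then $q^*\to\max\{\varphi(W,Z),0\}$ as $u\to0$.

\begin{lemma}\label{lem:node}
\begin{itemize}
\item[(a)] Let $U\in B(b)$ with $b\in\R$. If $\rout\le\omega$ or $n=-1$, then $f\le\varphi(\omega,b)$.
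\item[(b)] Let $(U^-,U^+)\in G_i(u)$ at a compressor. Suppose that $w^-\le W$, and that $z^+\le Z$ or $v^+=1$. Then
\[
\varphi(W,z^-)\ge q^*(W,Z,u)\ge\varphi(w^+,Z).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $n=-1$, then $f=-e^{b-1}$ is the minimum of $\varphi(\cdot,b)$. If $|n|<1$, use $f=\varphi(\rout,b)$. If $n\ge1$, use $f=\varphi(\rout(\hat U),\rin(\hat U))$ and \eqref{conj}.

(b) For a degenerate pair, $\varphi(W,z^-)=e^{W-1}$ and $w^+=z^+\le Z$, so the claim holds. Otherwise
\[
q\le\varphi(w^-,z^-)\le\varphi(W,z^-)\le e^{W-1},\qquad \varphi(w^+,Z)\le\varphi(w^+,z^+)=q.
\]
Write $h=h_u$. Since $\kappa\le1$,
\[
\beta:=-qh'(q)=\int_0^{h(q)}e^{-\kappa r}\,dr\ge1-e^{-h(q)}.
\]

The first inequality is clear if $q\ge q^*$. It is also clear if $v^-\ge1$, since then $\varphi(W,z^-)=e^{W-1}$. In the remaining case $\sigma^-=\sigma^+-h(q)$ and $v^+<1$, so $\sigma^+\le\Sigma^+(q,Z)$. Thus $z^-\le g_1(q)$, where $g_1(q)$ is the value of $z$ at the state with flux $q$ and $\sigma=\Sigma^+(q,Z)-h(q)$. Let $v_1$ be the velocity of this state and $v_2=e^{-h}v_1$. By \eqref{Sigma},
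\begin{equation}\label{key}
qg_1'(q)=(1+v_1)\Big(\beta-\frac{v_1-v_2}{(1+v_1)(1+v_2)}\Big)>0,
\end{equation}
because the fraction is less than $(v_1-v_2)/v_1=1-e^{-h}$. Hence $z^-\le g_1(q^*)$. By \eqref{qstar}, $g_1(q^*)$ is at most the value $z^*$ of $z$ at the state with flux $q^*$ and $\sigma=\Sigma^-(q^*,W)$. Therefore $\varphi(W,z^-)\ge\varphi(W,z^*)=q^*$.

The second inequality is clear if $q\le q^*$. If $q>q^*$, then $q^*<e^{W-1}$. By \eqref{conj}, in both the choked and the unchoked case,
\[
\ln q\le\sigma^+\le\Sigma^-(q,W)+h(q).
\]
Thus $w^+\le g_2(q)$, the value of $w$ at the state with flux $q$ and $\sigma=\Sigma^-(q,W)+h(q)$. With $v_1=qe^{-\Sigma^-}<1$ and $v_2=e^{-h}v_1$,
\[
qg_2'(q)=(1-v_2)\Big(\frac{v_2}{1-v_2}-\frac{v_1}{1-v_1}-\beta\Big)<0\qquad(q<e^{W-1}).
\]
Hence $w^+\le g_2(q^*)$. Equality in \eqref{qstar} gives $\varphi(g_2(q^*),Z)=q^*$.
\end{proof}

\begin{remark}
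It matters that the power is prescribed. For a prescribed compression ratio we would have $\beta=0$, and \eqref{key} would have the opposite sign.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
Let $\omega_p$ and $Y_p$ be the outgoing and incoming invariants of the trace at $p$. Concentrate $\phi$ in \eqref{weak} at the port. For a.e.\ $t$ with subsonic traces we obtain $\varphi(\omega_p,Y_p)=\langle f\rangle_p$ and, for rational $\xi$,
\[
\big[(n+\xi)e^{k\rout+l\rin}\big]_{\text{trace}}\ge\big\langle(n+\xi)e^{k\rout+l\rin}\big\rangle_p.
\]
Let $y_p$ be the $\nu_{i,t}$-essential supremum of $\rin$ on $\{n<1\}$. Letting $\xi\to-1$ gives $Y_p\le y_p$. Put $\tilde\omega_p=\max\{\omega_p,y_p-2\}$ and let $\xi\to1$. States with $n+\xi<0$ have $\rout\le\tilde\omega_p+1/k$, while states with $\rout>\tilde\omega_p+\varepsilon$ have $n>-1+\varepsilon/2$ for small $\varepsilon$. Comparing exponential rates gives $\rout\le\tilde\omega_p$ almost surely. Note that $\varphi(\tilde\omega_p,y)=\varphi(\omega_p,y)$ for $y\ge y_p$. We now apply Lemma \ref{lem:node} with the bounds $\tilde\omega_p$, and use the strict monotonicity of $\varphi$ near $(\omega_p,Y_p)$.

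At a boundary node, $y_p=u_i$ and $\varphi(\omega_p,Y_p)\le\varphi(\omega_p,u_i)$, so $Y_p=u_i$. At a junction, with $b=\max y_p$,
\[
u_i\ge\sum\varphi(\omega_p,Y_p)\ge\sum\varphi(\omega_p,b)\ge u_i,
\]
which gives \eqref{junc}. At a compressor, $v^-\ge0$ implies $y_-\le\tilde\omega_-$, so $\tilde\omega_-=\omega_-$. Then
\[
\varphi(\omega_-,Y_-)\ge\varphi(\omega_-,y_-)\ge q^*(\omega_-,\tilde\omega_+,u_i)\ge\varphi(y_+,\omega_+)\ge\varphi(Y_+,\omega_+).
\]
The outer terms are the mass fluxes of the two traces, and they agree. Hence $y_+=Y_+$ and $\tilde\omega_+=\omega_+$. The common flux is $q^*(\omega_-,\omega_+,u_i)$, and it is less than $e^{\omega_--1}$. Equality in \eqref{qstar} is \eqref{comp}.
\end{proof}

\subsection{A bound independent of the horizon}

\begin{lemma}\label{lem:barrier}
There are $y^0\in[-\frac12,0]^N$, $\delta_0\in(0,\frac12)$ and $\lambda_1\in\R$ with the following properties.
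\begin{itemize}
\item[(a)] The profile of $y^0$ satisfies $\rout_p\le y^0_{p'}+\delta_0$ at every port.
\item[(b)] Let $\lambda\ge\lambda_1$ and $u\in\UU$. If an element of $G_i(u_i)$ satisfies $\rout_p\le y^0_{p'}+\delta_0+\lambda$ or $n_p=-1$ at each of its ports, then it satisfies $\rin_p\le y^0_p-\delta_0+\lambda$ at each of them.
\end{itemize}
\end{lemma}

\begin{proof}
Call the length of a shortest path as in (A) the distance of a node. List the ports in this order: boundary ports; junction and suction ports by increasing distance; discharge ports by decreasing distance. Give the $j$-th port the value $y^0_p=-\varepsilon(N+1)^{-j}$, and let $\delta_0=\varepsilon^{3/2}$.

A shortest path never arrives at a discharge port, since it would have to turn back. So if a shortest path leaves node $i$ through $\tilde p$, then $\tilde p'$ is listed before all ports of $i$. If the far end of the suction pipe of a compressor is a discharge port, its node has a larger distance. Therefore, with $c>0$ independent of $\varepsilon$,
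\begin{gather*}
\sum_{\tilde p\text{ at }i}(y^0_{\tilde p'}-y^0_p)\le(N+1)y_p^0-Ny^0_p\le-c\varepsilon\quad\text{for $p$ at a junction }i,\\
y^0_{p_-}\ge\min\{y^0_{p_-'},y^0_{p_+'}\}+c\varepsilon,\qquad y^0_{p_+}\ge\max\{y^0_{p_-'},y^0_{p_+'}\}+c\varepsilon,
\end{gather*}
where $p_-$ and $p_+$ are the suction and discharge ports of a compressor.

The profile has $V=O(\varepsilon)$, so $W_x,Z_x=O(\varepsilon^2)$. This gives (a) for small $\varepsilon$.

For (b), multiply the states by $e^{-\lambda}$. The control becomes $u_i-\lambda$ at boundary nodes and $e^{-\lambda}u_i$ elsewhere. Put $\omega_p=y^0_{p'}+\delta_0$. At the vacuum, and if $n_p\ge1$, we have $\rin_p\le\omega_p-2$, which suffices. The other boundary states are covered by taking $\lambda$ large.

For arguments of size $\varepsilon$ we have $\varphi(\omega,y)=\frac12(\omega-y)+O(\varepsilon^2)$. Fix $\varepsilon$ small and then $\lambda_1$ large. At a junction we get
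\[
\sum_{\tilde p\text{ at }i}\varphi(\omega_{\tilde p},y^0_p-\delta_0)<e^{-\lambda}u_i\le\sum_{\tilde p\text{ at }i}\varphi(\omega_{\tilde p},b)
\]
by Lemma \ref{lem:node}(a), so $b<y^0_p-\delta_0$. At a compressor, $q^*(\omega_{p_-},\omega_{p_+},e^{-\lambda}u_i)=\frac12(\omega_{p_-}-\omega_{p_+})_++O(\varepsilon^2)$. Hence
\[
\varphi(\omega_{p_-},y^0_{p_-}-\delta_0)<q^*<\varphi(y^0_{p_+}-\delta_0,\omega_{p_+}),
\]
and Lemma \ref{lem:node}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}(a)]
Choose $\lambda_0\ge\lambda_1$ such that the profile of $y^0+\lambda_0$ has $W,Z\ge M$. Let $\lambda\ge\lambda_0$ be the smallest number such that all node states satisfy $\rin_p\le y^0_p+\lambda$. By Lemma \ref{lem:pipe} with $s_0=0$, all states lie below the profile of $y^0+\lambda$. Lemma \ref{lem:barrier} then gives $\rin_p\le y^0_p+\lambda-\delta_0$. Hence $\lambda=\lambda_0$.
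\end{proof}

\subsection{Existence of solutions and of optimal pairs}

We first solve the Riemann problem at a node.

\begin{lemma}\label{lem:riemann}
Let $u\in\UU$, and let a state $U^\circ_p$ with positive density be given next to each port of node $i$. There is $(U_p)\in G_i(u_i)$, with positive densities, such that at each port:
\begin{itemize}
\item the waves between $U_p^\circ$ and $U_p$ stand still or move into the pipe;
\item $\rout(U_p)\le\rout(U_p^\circ)$ or $n(U_p)=-1$;
\item $f(U_p)\le\rho_p^\circ(1+|v_p^\circ|)$, and $F(U_p)$ depends continuously on the data.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g(r)=r$ for $r\le0$ and $g(r)=2\sinh(r/2)$ for $r>0$. Consider a port $x=L$; the other case follows by reflection. The $1$-wave curve $U^*(\sigma)$ from $U^\circ$ is $v=v^\circ-g(\sigma-\sigma^\circ)$. On it, $w\le w^\circ$.

If $v^\circ\le1$, let $U_c=U^*(\sigma_c)$ be its sonic point. If $v^\circ>1$, let $U_c=U^\circ$ and $\sigma_c=\sigma(\hat U^\circ)$. In both cases $\hat U_c=U^*(\sigma_c)$ and $0<q_c\le\rho^\circ(1+|v^\circ|)$. The trace of the wave at $x/t=0-$ is
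\[
U^\flat(\sigma)=U_c\quad(\sigma\le\sigma_c),\qquad U^\flat(\sigma)=U^*(\sigma)\quad(\sigma>\sigma_c).
\]
Its flux $F(U^*(\max\{\sigma,\sigma_c\}))$ is continuous in $\sigma$ and $U^\circ$. For $\sigma>\sigma_c$ we have $v<1\le g'$, so the mass flux $q^\flat(\sigma)$ decreases strictly.

Given $b\in\R$, there is a unique $\sigma$ with $z(U^*(\sigma))=b$. If $U^*(\sigma)$ has $v\ge-1$, take $U^\flat(\sigma)$. Otherwise take the state with $z=b$ and $v=-1$, which is reached by an additional $2$-rarefaction with nonpositive speeds. The result lies in $B(b)$. Its outflow equals $q_c$ for small $b$ and then decreases strictly to $-\infty$. Its flux $F$ is a continuous function of this outflow and of $U^\circ$.

At a boundary node let $b=u_i$. At a junction choose $b$ with $\sum f_p=u_i$ if $u_i<\sum q_c$. Otherwise take $b=-\infty$ and the states $U_c$.

At a discharge port, the states joined to $U^\circ$ by a $2$-wave satisfy $v=v^\circ+g(\sigma-\sigma^\circ)$ and $z\le z^\circ$. Exactly one of them has a given flux $q>0$, and its wave has positive speed. Take this state if it has $v\le1$. Otherwise take the sonic state $(q,q)$, which is joined to $U^\circ$ by a $1$-rarefaction and a $2$-wave. The resulting density $\rho^+(q)$ is continuous and increasing. On $\{q^\flat>0\}$, the function
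\[
\sigma\mapsto\ln\rho^+(q^\flat(\sigma))-\sigma-h_{u_i}(q^\flat(\sigma))
\]
decreases strictly from $+\infty$ to $-\infty$. Its zero depends continuously on the data and gives an element of $G_i(u_i)$ with $U^-=U^\flat(\sigma)$.
\end{proof}

We use the following result of Huang and Wang \cite{HW}; see also \cite[Theorem 5.1]{CHY}.

\begin{lemma}[\cite{HW}]\label{lem:HW}
Let a sequence $U^j$ take values in a fixed $K_M$. If $\eta_\xi(U^j)_t+Q_\xi(U^j)_x$ is precompact in $H^{-1}_{\rm loc}$ for every $|\xi|<1$, then a subsequence converges almost everywhere.
\end{lemma}

The version for positive densities implies the general one: take convex combinations with a fixed state, with weights tending to zero, and use the uniform continuity of $\eta_\xi,Q_\xi$ on $K_M$. We verify the hypothesis by Murat's lemma \cite{Murat}: distributions that are bounded in $W^{-1,\infty}$ and bounded above by a constant form a precompact set in $H^{-1}_{\rm loc}$.

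\begin{proof}[Proof of Theorem \ref{thm:ex}(b)]
Divide each pipe into equal cells of width $\Delta$. We use the semi-discrete Godunov scheme with added diffusion,
\begin{equation}\label{scheme}
\Delta\,U_j'=F(U_{j-1/2})-F(U_{j+1/2})+\sum_{\tilde\jmath}(U_{\tilde\jmath}-U_j)+\Delta\,(0,S(U_j)).
\end{equation}
The sum runs over the neighboring cells in the same pipe. At an inner edge, $U_{j+1/2}$ is the value of the Riemann solution at $x/t=0-$. At a port it is given by Lemma \ref{lem:riemann}. We start from the cell averages of $U_0$ plus $(\Delta,0)$. The right-hand side is continuous for positive densities, so a local solution exists.

Let $R_j(\chi)$ be the Riemann solution at the left edge of cell $j$ for $\chi=x/t>0$, and the one at its right edge for $\chi<0$. The conservation laws and entropy inequalities for these solutions give
\begin{align}
F(U_{j-1/2})-F(U_{j+1/2})&=\int_\R(R_j-U_j)\,d\chi,\label{fan1}\\
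Q(U_{j-1/2})-Q(U_{j+1/2})&\ge\int_\R\big(\eta(R_j)-\eta(U_j)\big)\,d\chi.\label{fan2}
\end{align}

\emph{Bounds.} Let $\lambda(t)=\max\{\lambda_1,M+2\}+t\max\theta$. In each pipe let
\[
K(t)=\{w\le y^0_0+\lambda(t),\ z\le y^0_L+\lambda(t)\}.
\]
For small $\Delta$ the initial values satisfy these inequalities strictly. Consider the first time at which equality occurs, say for $w(U_j)$. By Lemmas \ref{lem:riemann} and \ref{lem:barrier}(b), the states at the ports lie in $K(t)$; if $n=-1$, use $\rout=\rin-2$. Hence all $R_j$ lie in $K(t)$. By convexity, $\nabla w(U_j)\cdot(U-U_j)\le0$ for $U\in K(t)$. Also $v_j\ge-\frac12$. So \eqref{scheme} and \eqref{fan1} give
\[
w(U_j)'\le-\theta v_j|v_j|<\lambda',
\]
a contradiction. Thus all states stay in $K_{\lambda(T)}$.

The outflow from cell $j$ through an edge is at most $\rho_j(1+|v_j|)$. Indeed, at an inner edge the trace is of the form $U^\flat(\sigma)$ or has negative outflow. Since $|v_j|\le\lambda(T)-\ln\rho_j$,
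\[
(\ln\rho_j)'\ge-\frac2\Delta\big(2+\lambda(T)-\ln\rho_j\big).
\]
The densities therefore stay positive, and the solution extends to $[0,T]$.

\emph{Entropy inequality.} Let $\eta(U|U_j)=\eta(U)-\eta(U_j)-\nabla\eta(U_j)\cdot(U-U_j)\ge0$. Put $Q_{j+1/2}=Q(U_{j+1/2})-\eta(U_{j+1})+\eta(U_j)$, omitting the last two terms at a port. Multiplying \eqref{scheme} by $\nabla\eta(U_j)$ and using \eqref{fan1} and \eqref{fan2}, we find
\begin{equation}\label{disc}
\Delta\,\eta(U_j)'+Q_{j+1/2}-Q_{j-1/2}+\sum_{\tilde\jmath}\eta(U_{\tilde\jmath}|U_j)\le\Delta\,(\eta_qS)(U_j).
\end{equation}
Summation gives $\sum_j\int_0^T\eta(U_{j+1}|U_j)\,dt\le C$. As $\eta_{1/2}$ is continuous and strictly convex on $K_{\lambda(T)}$, we get $U_{j+1}-U_j\to0$ in measure as $\Delta\to0$.

It follows that $U_{j+1/2}-U_j\to0$ in measure. Away from the vacuum this is the continuity of the Riemann solution. Near the vacuum we use that the density of the middle state is at most the larger of the two values of $\rho(1+|v|)^2$. This bound follows from the $1$-wave curve if the middle velocity is nonnegative, and from the $2$-wave curve otherwise.

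\emph{Limit.} Let $U^\Delta$ be the piecewise constant solution and $Q^\Delta$ the piecewise linear interpolant of the $Q_{j+1/2}$. Then $Q^\Delta-Q(U^\Delta)\to0$ in $L^2$, and $\eta(U^\Delta)_t+Q^\Delta_x\le C$ by \eqref{disc}. By Murat's lemma and Lemma \ref{lem:HW}, a subsequence of $U^\Delta$ converges almost everywhere.

Along a further subsequence, the measures $dt\otimes\delta_{(U_p^\Delta(t))}$ formed from the states at the ports of node $i$ converge weakly to some $dt\otimes\nu_{i,t}$. Since $G_i$ has closed graph, $\nu_{i,t}$ is carried by $G_i(u_i(t))$. Testing \eqref{disc} with $\phi$ and passing to the limit gives \eqref{weak}. Weak continuity in time follows from the conservation laws, after a change on a null set of times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}(c)]
Feasible pairs exist by (b). Along a subsequence of a minimizing sequence, the controls converge weakly in $H^1$ and uniformly. By (a), all states lie in $K_{M'}$. As in the last step above, a subsequence of the states converges almost everywhere, and the node measures converge weakly. The limit is feasible. It is optimal by lower semicontinuity of the cost.
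\end{proof}

\section{The cheap control property}\label{sec:4}

We measure the deviation from the steady state by
\[
d(U)=\exc(U)+\|U-\bar U\|_{L^1},\qquad \exc(U)=\esssup_x\max\{w-\bar w,\ z-\bar z,\ 0\}.
\]
We call $\exc(U)$ the \emph{excess}. It is finite also in the presence of vacuum, and $\rho\le\bar\rho\,e^{\exc(U)}$. The cheap control property will follow from the next theorem.

\begin{theorem}\label{thm:iss}
Assume {\rm(A)}, and let $\bar U$ be a subsonic steady state for $\bar u\in\UU$. For every $M$ there are $C,\gamma>0$, independent of $T$, such that every entropy solution with $U_0$ in $K_M$ and $u\in C([0,T];\UU)$ satisfies
\begin{equation}\label{iss}
d(U(t))\le Ce^{-\gamma t}d(U_0)+C\max_{[0,t]}|u-\bar u|,\qquad0\le t\le T.
\end{equation}
\end{theorem}

The argument of this section has three steps.
\begin{itemize}
\item[(1)] The comparison principles and the mass balance of the network show that the excess decays.
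\item[(2)] A linear Lyapunov functional bounds the $L^1$-distance in terms of the excess. This proves Theorem \ref{thm:iss}.
\item[(3)] The theorem bounds the cost of a constructed control, and hence the optimal cost.
\end{itemize}
In the first two steps we fix a solution and put $\delta=\max_{[0,T]}|u-\bar u|$. Constants, including those in $O(\cdot)$, depend only on $M$, $\UU$, $\bar U$ and the network.

\subsection{Decay of the excess}

For $0\le t<T$ let $E(t)$ be the essential supremum of $\max\{w-\bar w,z-\bar z,0\}$ over all states after time $t$. Let $y_p(t)$ be the smallest number $\ge\bar y_p$ such that the node states at $p$ after time $t$ satisfy $\rin\le y_p(t)$ or $n\ge1$. At a junction, replace these numbers by their maximum over its ports. Put
\[
m(t)=\sum_p\big(y_p(t)-\bar y_p\big).
\]
The functions $E$, $y_p$ and $m$ are nonincreasing. They are bounded by Theorem \ref{thm:ex}(a). By monotonicity, the profile $(W,Z)$ of $y(t)$ satisfies
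\begin{equation}\label{sandwich}
\bar w\le W\le\bar w+m(t),\qquad\bar z\le Z\le\bar z+m(t).
\end{equation}

\begin{lemma}\label{lem:mass}
Let $t\le t_1<T$ and $s\ge0$, and let $(W,Z)$ be the profile of $y(t)$. If all states after time $t_1$ satisfy $w\le W+s$ and $z\le Z+s$, then
\[
m(t)\le C_1\big(s+\delta+m(t)-m(t_1)\big)
\]
with a constant $C_1\ge1$.
\end{lemma}

\begin{proof}
Let $\zeta=s+\delta+m(t)-m(t_1)$. Since $m$ is bounded, we may assume that $\zeta$ is small. Let $\omega_p\ge\bar\omega_p$ be the outgoing invariant of the profile at $p$, increased by $s$. Put $y_p=y_p(t_1)=y_p(t)+O(\zeta)$ and $f_p^*=\varphi(\omega_p,y_p)$. This number differs from the outflow of the profile by $O(\zeta)$. Steady flows have constant mass flux, so
\begin{equation}\label{total}
\sum_p(f^*_p-\bar f_p)=O(\zeta).
\end{equation}

We apply Lemma \ref{lem:node} to the node states after $t_1$ and to $\bar U$, and pass to the suprema that define $y_p$. At a junction this gives $\sum f^*_p\ge\bar u_i-\delta$. At a compressor, with $q^*=q^*(\omega_-,\omega_+,\bar u_i)$ and \eqref{qlip}, it gives
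\begin{equation}\label{compflux}
f^*_-\ge q^*-C\delta,\qquad f^*_+\ge-q^*-C\delta.
\end{equation}
At a boundary node, $y_p\le\bar y_p+\delta$ and so $f^*_p\ge\bar f_p-C\delta$. Thus each node contributes at least $-C\delta$ to \eqref{total}. Consequently,
\begin{equation}\label{each}
\sum_{p\text{ at }i}(f^*_p-\bar f_p)=O(\zeta)\qquad\text{for every node }i.
\end{equation}
The function $\varphi$ is monotone and has nonzero partial derivatives at $(\bar\omega_p,\bar y_p)$. On our bounded range, therefore,
\begin{align}
f^*_p-\bar f_p&\ge c(\omega_p-\bar\omega_p)-C(y_p-\bar y_p),\label{mono1}\\
\bar f_p-f^*_p&\ge c(y_p-\bar y_p)-C(\omega_p-\bar\omega_p).\label{mono2}
\end{align}
Call $p$ \emph{good} if $\omega_p-\bar\omega_p$ and $y_p-\bar y_p$ are $O(\zeta)$. We show that this property spreads through the network.

\emph{Boundary nodes and junctions.} Boundary ports are good by \eqref{each} and \eqref{mono1}. At a junction, $y_p-\bar y_p$ is the same for all ports. If one of them is good, then all are, by the same two relations.

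\emph{Pipes.} If $p$ is good, the profile is subsonic at $p$ and within $O(\zeta)$ of $\bar U$ there. System \eqref{steady} is regular near $\bar U$, so the same holds along the whole pipe. Hence $p'$ is good.

\emph{Compressors.} Suppose that one port is good. By \eqref{each}, $f_\pm^*=\bar f_\pm+O(\zeta)$ at both ports. By \eqref{compflux}, $q^*=\bar q+O(\zeta)$. Since $\bar q<e^{\bar\omega_--1}\le e^{\omega_--1}$, equality holds in \eqref{qstar}. Subtracting the same equation for $\bar U$, we get
\[
\Sigma^+(\bar q,\omega_+)-\Sigma^+(\bar q,\bar\omega_+)=\Sigma^-(\bar q,\omega_-)-\Sigma^-(\bar q,\bar\omega_-)+O(\zeta).
\]
By \eqref{Sigma}, the two differences are comparable to $\omega_+-\bar\omega_+$ and $\omega_--\bar\omega_-$. So both are $O(\zeta)$, and both ports are good by \eqref{mono2}.

By (A), every port is reached from a boundary port in finitely many such steps. Hence $m(t)=O(\zeta)$.
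\end{proof}

\begin{lemma}\label{lem:excess}
There is $\gamma_1>0$ such that $E(t)\le Ce^{-\gamma_1t}\exc(U_0)+C\delta$.
\end{lemma}

\begin{proof}
By \eqref{sandwich} and Lemma \ref{lem:pipe}, Lemma \ref{lem:mass} applies with $t=t_1=0$ and $s=3\exc(U_0)$. Since $E(0)\le m(0)+s$, this gives
\begin{equation}\label{start}
m(0)+E(0)\le C(\exc(U_0)+\delta).
\end{equation}
Let $\gamma_0$ be a rate from Lemma \ref{lem:pipe} that is valid in all pipes, with $s_*$ the uniform bound for $E$. Let $\tau_0=\gamma_0^{-1}\ln(24C_1)$. Choose $\tau\in[\tau_0,\tau_0+1]$ such that all multiples $j\tau<T$ are regular times; almost every $\tau$ has this property. Write $m_j=m(j\tau)$ and $E_j=E(j\tau)$.

By weak continuity and convexity, $\exc(U(j\tau))\le E_j$. Restart at $j\tau$ and compare with the profile of $y(j\tau)$. Then Lemma \ref{lem:mass} applies with $t=j\tau$, $t_1=(j+1)\tau$ and $s=E_j/(8C_1)$. Together with \eqref{sandwich} it gives
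\[
m_{j+1}\le\Big(1-\frac1{C_1}\Big)m_j+s+\delta,\qquad E_{j+1}\le m_j+s.
\]
For $a_j=m_j+E_j/(2C_1)$ we conclude that
\[
a_{j+1}\le\Big(1-\frac1{2C_1}\Big)m_j+\frac{E_j}{4C_1}+\delta\le\Big(1-\frac1{2C_1}\Big)a_j+\delta.
\]
The claim follows from \eqref{start} and the monotonicity of $E$.
\end{proof}

\subsection{An $L^1$-Lyapunov functional}

Let $D(U)=|\rho-\bar\rho|+|q-\bar q|$. We need two pointwise estimates.

\begin{lemma}\label{lem:cone}
If $U\in K_{M'}$, $w\le\bar w+\zeta$ and $z\le\bar z+\zeta$ with $\zeta\ge0$, then
\[
cD\le\bar\rho-\rho+C\zeta,\qquad cD\le\bar P-P+C\zeta,\qquad|P-\bar P|+|S-\bar S|\le C(D+\zeta).
\]
\end{lemma}

\begin{proof}
Replacing $U$ by $e^{-\zeta}U$ changes $U$, $P$ and $S$ by $O(\zeta)$. So let $\zeta=0$, and by continuity $\rho>0$. Then $|v-\bar v|\le r:=\ln(\bar\rho/\rho)$ and $\rho(r+r^2/2)\le\bar\rho-\rho$. Hence
\[
D+|P-\bar P|+|S-\bar S|\le C(\bar\rho-\rho).
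\]
Moreover $P\le\bar\rho e^{-r}\big(1+(|\bar v|+r)^2\big)$. Since $\max|\bar v|<1$,
\[
\bar P-P\ge\bar\rho\int_0^re^{-s}(1-|\bar v|-s)^2\,ds\ge c(\bar\rho-\rho).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:D}
Consider an element of $G_i(u_i)$ whose components satisfy the assumptions of Lemma \ref{lem:cone}, and let $|u_i-\bar u_i|\le\zeta$. At a boundary node, $cD\le\bar f-f+C\zeta$. At any other node, $D(U_p)\le C(D(U_{\tilde p})+\zeta)$ for any two of its ports.
\end{lemma}

\begin{proof}
We first show that at a boundary or junction port, a state in $B(b)$ with $b\in\R$ satisfies
\begin{equation}\label{level}
cD\le\bar f-f+C(\zeta+|b-\bar y|).
\end{equation}
By boundedness we may assume that $\zeta+|b-\bar y|$ is small. If $n<1$, then $f=\varphi(\rout,b)$ and $b-2\le\rout\le\bar\omega+\zeta$. So \eqref{level} follows from the monotonicity of $\varphi$ and $\partial_\omega\varphi(\bar\omega,\bar y)>0$. If $n\ge1$, the velocity $1/n$ of $\hat U$ is at most $(\bar\omega+\zeta-b)/2$, which stays below $1$ by a fixed amount. By \eqref{conj}, $\rout(\hat U)\le\bar\omega-c$. Thus $f\le\varphi(\bar\omega-c,b)\le\bar f-c'$, and \eqref{level} holds again. This settles boundary nodes.

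At other nodes we may assume that $D(U_{\tilde p})+\zeta$ is small. At a junction, $U_{\tilde p}$ is then subsonic. So $|b-\bar y|\le CD(U_{\tilde p})$ and $\sum f_p=u_i$, and we sum \eqref{level} over the ports.

At a compressor with $v^-<1$, the claim follows from $q^-=q^+$ and $\sigma^+=\sigma^-+h_{u_i}(q)$. If $D(U^-)$ is small, then $v^-<1$. Suppose that $D(U^+)$ is small and $v^-\ge1$. Then $q=\bar q+o(1)$ and $\sigma(\hat U^-)\ge\bar\sigma^--o(1)$. So $\hat U^-$ has velocity at most $\bar v^-+o(1)$, and $w(\hat U^-)\ge\bar w^--o(1)$. Now \eqref{conj} gives $w^-\ge\bar w^-+c$, which contradicts $w^-\le\bar w^-+\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iss}]
Put $\zeta(t)=E(t)+\delta$ and $D_p=\langle D\rangle_p$. Let $D_\partial$ be the sum of the $D_p$ over the boundary ports. For $\psi\in C^1[0,L]$, the momentum balance in \eqref{weak} gives
\[
\frac d{dt}\int\psi(q-\bar q)=\int\big(\psi'(P-\bar P)+\psi(S-\bar S)\big)+\psi(0)\langle P-\bar P\rangle_0-\psi(L)\langle P-\bar P\rangle_L.
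\]
Take $\psi=e^{\Lambda x}$ if $p$ is the port $x=L$, and $\psi=-e^{-\Lambda x}$ if $p$ is the port $x=0$. For a large fixed $\Lambda$, Lemma \ref{lem:cone} yields
\begin{equation}\label{side}
\frac d{dt}\int\psi(q-\bar q)\le-c\int D-cD_{p'}+C(D_p+\zeta).
\end{equation}

Call a function $X(t)$ \emph{dominated} if $X+\ell'\le C(D_\partial+\zeta)$ for some
\[
\ell=\sum_{\rm pipes}\int\psi(q-\bar q)\,dx
\]
with smooth weights $\psi$ that do not depend on the solution. Positive combinations of dominated functions are dominated. At a boundary port, $D_p$ is dominated. If $D_p$ is dominated, then so are $D_{p'}$ and the integral of $D$ over the pipe, by \eqref{side}. So are the $D_{\tilde p}$ at the same node, by Lemma \ref{lem:D}. By (A), $\|U-\bar U\|_{L^1}$ is dominated. Fix the corresponding $\ell$.

The mass deficit $\mathcal M=\sum\int(\bar\rho-\rho)\,dx$ satisfies
\[
\mathcal M'=\sum_p\langle f-\bar f\rangle_p\le-cD_\partial+C\zeta.
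\]
Here we used Lemma \ref{lem:D} at boundary nodes. Compressors contribute $0$, and each junction at most $\delta$. Let $\mathcal L=A\mathcal M+\ell$ with a large constant $A$. By Lemma \ref{lem:cone},
\[
\|U-\bar U\|_{L^1}-C\zeta\le\mathcal L\le C\|U-\bar U\|_{L^1},\qquad
\mathcal L'\le-\|U-\bar U\|_{L^1}+C\zeta\le-c\mathcal L+C\zeta.
\]
Gronwall's inequality and Lemma \ref{lem:excess} give $d(U(t))\le Ce^{-\gamma t}d(U_0)+C\delta$ for $t<T$. By weak lower semicontinuity this also holds for $t=T$. Applying the result to the restriction of the solution to $[0,t]$ gives \eqref{iss}.
\end{proof}

\begin{remark}
For $u\equiv\bar u$, every entropy solution converges exponentially to $\bar U$ in $L^r$ for each $r<\infty$. In particular, there is no other steady entropy solution, not even one with standing shocks, and no nonconstant time-periodic one.
\end{remark}

\subsection{A constructed control}

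For a feasible pair put $X(t)=d(U(t))+|u(t)-\bar u|$. Let $J_{[t_0,T]}$ be the part of the cost that is incurred on $[t_0,T]$.

\begin{lemma}[Cheap control]\label{lem:cheap}
There is $C_0$, independent of $T$, such that every optimal pair with $U_0$ in $K_M$ satisfies $J_{[t_0,T]}\le C_0X(t_0)^2$ at every regular time $t_0$.
\end{lemma}

\begin{proof}
On $[t_0,T]$ let $\tilde u(t)=\bar u+e^{-(t-t_0)}(u(t_0)-\bar u)\in\UU$. Theorem \ref{thm:ex} gives a solution $\tilde U$ for $\tilde u$ that starts from $U(t_0)$. Its states lie in a set $K_{M''}$ with $M''$ determined by $M$. By \eqref{iss}, $d(\tilde U)\le CX(t_0)$.

For almost every $t$ we may restart at $(t_0+t)/2$. After that time, $|\tilde u-\bar u|\le e^{-(t-t_0)/2}X(t_0)$. So \eqref{iss} gives $d(\tilde U(t))\le Ce^{-c(t-t_0)}X(t_0)$, and hence $J_{[t_0,T]}(\tilde u,\tilde U)\le C_0X(t_0)^2$. The concatenation of $(u,U)$ and $(\tilde u,\tilde U)$ at $t_0$ is feasible. Optimality gives the claim.
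\end{proof}

\section{Exponential turnpike property}\label{sec:5}

We can now prove the turnpike estimate for large data.

\begin{theorem}\label{thm:turnpike}
Assume {\rm(A)}, and let $\bar U$ be a subsonic steady state for $\bar u\in\UU$. For every $M$ there are $K,\gamma_*>0$ with the following property. For all $T>0$, all $U_0$ with values in $K_M$ and all $u^0\in\UU$, every optimal pair of $\mathcal P(T)$ satisfies
\[
d(U(t))+|u(t)-\bar u|\le Ke^{-\gamma_*t}\big(d(U_0)+|u^0-\bar u|\big),\qquad0\le t\le T.
\]
\end{theorem}

\begin{proof}
Let $C,\gamma$ be the constants of Theorem \ref{thm:iss} for the bound $M'$. Fix $\tau_1\ge1$ with $Ce^{-\gamma\tau_1}\le\frac12$. Choose $\tau\in[\tau_1,\tau_1+1]$ such that all multiples $t_j=j\tau\le T$ are regular times. Write $X_j=X(t_j)$ and $J_j=J_{[t_j,T]}$.

By the Sobolev inequality, $\max_{[t_j,t_{j+1}]}|u-\bar u|^2\le2(J_j-J_{j+1})$. Restarting \eqref{iss} at $t_j$, we obtain
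\[
X_{j+1}^2\le\tfrac12X_j^2+C_2(J_j-J_{j+1})
\]
with a constant $C_2$. Let $Y_j=X_j^2+C_2J_j$. By Lemma \ref{lem:cheap}, $Y_j\le(1+C_0C_2)X_j^2$. Hence
\[
Y_{j+1}\le Y_j-\tfrac12X_j^2\le\Big(1-\frac1{2(1+C_0C_2)}\Big)Y_j,\qquad Y_0\le(1+C_0C_2)X(0)^2.
\]
For $t_j\le t\le\min\{t_j+\tau,T\}$ we have $|u(t)-\bar u|\le X_j+\sqrt{\tau J_j}$. By \eqref{iss}, $X(t)^2$ is then at most a constant multiple of $Y_j$. The geometric decay of $Y_j$ completes the proof.
\end{proof}

\begin{remark}
The network of \cite{GHSZ} has no junctions and satisfies (A). Theorems \ref{thm:iss} and \ref{thm:turnpike} therefore apply to each of its subsonic steady states with positive compressor power, for all pipe lengths below the critical length at which the steady flow becomes sonic. The initial state may even be the vacuum. Since $\rho\le\bar\rho\,e^{d(U)}$, the pressure overshoot decays exponentially in the maximum norm.
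\end{remark}

\section{Conclusions}\label{sec:6}

For networks that satisfy (A) and the node conditions \eqref{bc}--\eqref{junc}, we have shown that subsonic steady states are exponentially input-to-state stable for bounded entropy solutions of any size. The exponential turnpike property for the tracking problem $\mathcal P(T)$ follows, with no smallness assumption on the data or the pipe lengths.

The method depends on the monotonicity of the nodes. It does not cover compressors with a prescribed ratio. Nor does it cover equal-pressure junctions of three or more pipes, which reflect acoustic waves with a negative sign. We leave open whether global stability holds in these cases, and whether the solutions of Definition \ref{def:sol} are unique.

\begin{thebibliography}{99}

\bibitem{BCH} G. Bastin, J.-M. Coron, A. Hayat. Global boundary stabilization of 1d systems of scalar conservation laws. arXiv:2604.05054, 2026.

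\bibitem{CHY} W. Cao, F. Huang, D. Yuan. Global entropy solutions to the gas flow in general nozzle. arXiv:1903.04010, 2019.

\bibitem{CCS} K. N. Chueh, C. C. Conley, J. A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. \emph{Indiana Univ. Math. J.} 26 (1977), 373--392.

\bibitem{CGHS} R. M. Colombo, G. Guerra, M. Herty, V. Schleper. Optimal control in networks of pipes and canals. \emph{SIAM J. Control Optim.} 48 (2009), 2032--2050.

\bibitem{CEGGP} J.-M. Coron, S. Ervedoza, S. S. Ghoshal, O. Glass, V. Perrollaz. Dissipative boundary conditions for $2\times2$ hyperbolic systems of conservation laws for entropy solutions in BV. \emph{J. Differential Equations} 262 (2017), 1--30.

\bibitem{DL} F. Dubois, P. LeFloch. Boundary conditions for nonlinear hyperbolic systems of conservation laws. \emph{J. Differential Equations} 71 (1988), 93--122.

\bibitem{EGPZ} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin, E. Zuazua. Turnpike in Lipschitz-nonlinear optimal control. \emph{Nonlinearity} 35 (2022).

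\bibitem{GH} M. Gugat, M. Herty. Existence of classical solutions and feedback stabilization for the flow in gas networks. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 28--51.

\bibitem{GHSZ} M. Gugat, M. Herty, M. Schuster, Y. Zhou. Optimal nodal control and the exponential turnpike property for the flow in gas networks. arXiv:2609.26572, 2026.

\bibitem{HS} A. Hayat, P. Shang. Exponential stability of density-velocity systems with boundary conditions and source term for the $H^2$ norm. \emph{J. Math. Pures Appl.} 153 (2021), 187--212.

\bibitem{Hoff} D. Hoff. Invariant regions for systems of conservation laws. \emph{Trans. Amer. Math. Soc.} 289 (1985), 591--610.

\bibitem{Holle} Y. Holle. Kinetic relaxation to entropy based coupling conditions for isentropic flow on networks. arXiv:1908.03110, 2019.

\bibitem{HHW} Y. Holle, M. Herty, M. Westdickenberg. New coupling conditions for isentropic flow on networks. \emph{Netw. Heterog. Media} 15 (2020); arXiv:2004.09184.

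\bibitem{HW} F. Huang, Z. Wang. Convergence of viscosity solutions for isothermal gas dynamics. \emph{SIAM J. Math. Anal.} 34 (2002), 595--610.

\bibitem{Lax} P. D. Lax. Shock waves and entropy. In \emph{Contributions to Nonlinear Functional Analysis}, Academic Press, 1971, 603--634.

\bibitem{LST} Y.-G. Lu, O. Sawada, N. Tsuge. Existence of a global attractor for the compressible Euler equation in a bounded interval. arXiv:2306.01659, 2023.

\bibitem{Murat} F. Murat. L'injection du c\^one positif de $H^{-1}$ dans $W^{-1,q}$ est compacte pour tout $q<2$. \emph{J. Math. Pures Appl.} 60 (1981), 309--322.

\bibitem{PanZhao} R. Pan, K. Zhao. Initial boundary value problem for compressible Euler equations with damping. \emph{Indiana Univ. Math. J.} 57 (2008), 2257--2282.

\bibitem{Pighin} D. Pighin. The turnpike property in semilinear control. \emph{ESAIM Control Optim. Calc. Var.} 27 (2021).

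\bibitem{PZ} A. Porretta, E. Zuazua. Long time versus steady state optimal control. \emph{SIAM J. Control Optim.} 51 (2013), 4242--4273.

\bibitem{TZZ} E. Tr\'elat, X. Zeng, C. Zhang. Global exponential turnpike properties for optimal control of the viscous Burgers equation. arXiv:2607.28042, 2026.

\bibitem{TZ} E. Tr\'elat, E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. \emph{J. Differential Equations} 258 (2015), 81--114.

\bibitem{Tsuge} N. Tsuge. Global entropy solutions to the compressible Euler equations in the isentropic nozzle flow for large data: Application of the modified Godunov scheme and the generalized invariant regions. arXiv:1702.03333, 2017.

\end{thebibliography}

\end{document}
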